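\documentclass[a4paper,preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{Common Optimal Supports and Simplex Faces in 0/1 Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let \(Q\) be a \(0/1\) polytope. The common optimal support of a linear
objective over \(Q\) is the set of coordinates equal to one in every
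optimal solution. We prove a min--max theorem for the number of optimal
solutions needed to determine this set. Its worst case over all objectives
equals the \emph{crown number} \(\kappa\), the largest number of vertices of
a simplex face in which every vertex has a private zero coordinate.
Moreover, \(\kappa\) such solutions can be found in polynomial time with an
optimization oracle. In the bottleneck hierarchy of an integral truncated
cone, \(\kappa\) is exactly the first level that approximates the
stabilized level within a constant factor. Every bottleneck of that level
carries a fraction \(1/\kappa\) of an optimal dual solution, and this is
best possible. For pyramids over \(2\)-level \(0/1\) polytopes, the
universal stabilization depth equals \(\kappa\). Without integrality, two
truncations with the same faces and zero sets can have depths \(1\) and
\(|E|-1\), where \(E\) is the ground set. These results address a question
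of Ben-Ameur and Maddaloni. As an application, \(\Delta+1\) optimal
solutions suffice, in every dimension, when \(Q=\{x:Ax\le b\}\) and the
integer matrix \([A\ b]\) has subdeterminants at most \(\Delta\) in
absolute value.
\end{abstract}

\end{frontmatter}

\section{Introduction}

We ask how many optimal solutions of a \(0/1\) program must be inspected in
order to see which variables equal one in all of them. For the worst
objective, the answer turns out to be governed by a single obstruction, a
special kind of simplex face. The same obstruction controls the bottleneck
hierarchy of Ben-Ameur and Maddaloni~\cite{bm}, whose setting we now recall.

Let \(E\) be finite, let \(K\subseteq\mathbb R_+^E\) be a polyhedral cone,
and consider the truncation \(P=K\cap[0,1]^E\). Objectives \(c\) over \(P\)
are always assumed to have a positive optimum \(\alpha\). The \emph{common
optimal support} \(I\) consists of the coordinates that are positive in all
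optimal solutions. In a \(0/1\) model it is the positive part of the
backbone~\cite{slaney}. We write \(Z(z)=\{e:z_e=0\}\) for the zero set of a
point \(z\), and \(\delta(z)=\alpha-c^\top z\) for its deficit. A family of
points \emph{avoids} \(J\subseteq E\) if their zero sets cover \(J\). The
family \(\mathcal B_\ell\) of \(\ell\)-bottlenecks consists of the sets
\(J\) such that any \(\ell\) points of \(P\) avoiding \(J\) have total
deficit at least \(\alpha\). These families decrease to a limit
\(\mathcal B_\infty\). The \emph{universal stabilization depth} \(s(P)\) is
the least \(q\) such that \(\mathcal B_q=\mathcal B_\infty\) for every
objective.

Every \(0/1\) program fits this setting. Given a polytope
\(Q\subseteq[0,1]^n\), take \(K=\cone(\{1\}\times Q)\) and index the new
coordinate by \(0\). Then \(P\) is a pyramid with apex \(0\) and base
\(\{1\}\times Q\). We call such a truncation \emph{pyramidal}.

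Ben-Ameur and Maddaloni proved that \(s(P)\) is at most the breadth of the
zero sets of the nonzero vertices, and that equality holds when \(P\) is a
simplex~\cite[Theorems~3.2 and~3.4]{bm}. For other polytopes this bound can
be very weak. The pyramid over the \(n\)-cube, for instance, has breadth
\(n\) and depth \(1\). They asked for a refinement that determines the depth
of a nonsimplicial truncation, and suggested that it might involve the face
semilattice~\cite[Section~6]{bm}.

The refinement studied here measures breadth on simplex faces only. Call a
simplex face a \emph{crown} if each of its vertices vanishes in some
coordinate where all its other vertices are positive, and let \(\kappa\) be
the largest number of vertices of a crown. If the optimal face is a crown,
then all its vertices are needed to determine \(I\). Our main theorem says
that a \(0/1\) polytope has no other obstruction: \emph{for every objective,
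\(I\) is the intersection of the supports of \(\kappa\) optimal solutions}.
In particular, two optimal solutions always suffice if and only if no
triangular face is a crown.

It is useful to compare this with the Helly theory of set systems. A
hypergraph is hereditarily \(q\)-Helly exactly when its incidence matrix has
no submatrix complementary to a permutation matrix of order \(q+1\); see the
survey~\cite{dps}. In that theory one may pass to any subfamily, and a
minimal one displays the obstruction. A linear objective can only select a
face, and a minimal family of vertices rarely spans a simplex face. Our proof
instead passes to a minimal \emph{face}, which is necessarily \(2\)-level.
We then use the known decomposition property of \(2\)-level, or compressed,
polytopes~\cite{oh,sullivant} to locate a crown, whose vertices may differ
from those of the original family.

We next apply the theorem to integral truncations. Let \(\theta_\ell(J)\) be
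the least total deficit of \(\ell\) points avoiding \(J\), and let
\(\rho(J)\) be the largest weight that an optimal dual solution puts on
\(J\). We prove that
\[
\rho(J)\le\theta_\infty(J)\le\theta_\kappa(J)\le\kappa\,\rho(J),
\]
and that no level below \(\kappa\) approximates \(\theta_\infty\) within any
factor. Unlike the level-two collapse of~\cite[Theorem~4.2]{bm}, this needs
neither box-integrality nor the integer decomposition property. If \(P\) is
\(2\)-level, then \(\theta_\kappa=\theta_\infty\), and if it is also
pyramidal, then \(s(P)=\kappa\).

We also show that the hypotheses cannot be dropped. For nonintegral
truncations, no invariant of the faces and their zero sets determines
\(s(P)\), so the suggestion of~\cite{bm} fails in full generality. For
integral truncations that are not \(2\)-level, \(s(P)\) can be arbitrarily
large while \(\kappa\le3\). For that class we determine the level of
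approximate stabilization, but we do not give a formula for \(s(P)\) itself.

Section~\ref{sec:general} proves the min--max theorem.
Section~\ref{sec:cones} derives the results on the hierarchy and gives the
algorithm. The limiting examples are in Section~\ref{sec:limits},
applications are in Section~\ref{sec:applications}, and
Section~\ref{sec:conclusion} lists open questions.

\section{General 0/1 case}\label{sec:general}

In this section \(Q\subseteq\mathbb R^E\) is a polytope whose vertices lie
in \(\{0,1\}^E\). Faces are nonempty and include \(Q\) itself, and families
of vertices may contain repetitions. For a face \(F\), put
\(I(F)=\{e:x_e=1\text{ for all }x\in F\}\). This is the intersection of the
supports of the vertices of \(F\).

\begin{definition}[Crown]
A \emph{crown of order \(k\)} of a polytope in \(\mathbb R_+^E\) is a face
with exactly \(k\) vertices \(v^1,\ldots,v^k\) for which there are
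coordinates \(e_1,\ldots,e_k\) such that
\[
v^i_{e_j}=0\quad\Longleftrightarrow\quad i=j.
\]
The \emph{crown number} \(\kappa\) of the polytope is the largest order of a
crown, or \(1\) if there is none.
\end{definition}

On a crown of a \(0/1\) polytope, the functions \(1-x_{e_j}\) are
barycentric coordinates. Hence the crown is a simplex, and all its faces are
crowns. Thus \(\kappa(Q)\le q\) if and only if no face of dimension \(q\) is
a crown. Our first lemma produces crowns.

\begin{lemma}\label{lem:crown}
Let \(G\) be a face of \(Q\), and let \(B\subseteq E\) be inclusion-minimal
among the sets contained in the support of no vertex of \(G\). Then \(G\)
contains a crown of order \(|B|\).
\end{lemma}

\begin{proof}
Every vertex of \(G\) has a zero in \(B\), so
\begin{equation}\label{eq:cover}
\sum_{e\in B}(1-x_e)\ge1\qquad\text{for all }x\in G.
\end{equation}
For \(e\in B\), let \(W_e\) be the set of vertices of \(G\) whose only zero
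in \(B\) is \(e\). By minimality, \(B\setminus\{e\}\) lies in the support of
some vertex, so \(W_e\ne\emptyset\). The sets \(W_e\) partition the vertices
of the face \(G'\) on which \eqref{eq:cover} is tight.

Choose \(d\in\mathbb R^E\) taking distinct values on the vertices, and let
\(v^e\) maximize \(d^\top x\) over \(W_e\). Consider the affine function
\[
\varphi(x)=\sum_{e\in B}(1-x_e)\,d^\top v^e-d^\top x.
\]
For \(v\in W_e\) we have \(\varphi(v)=d^\top v^e-d^\top v\ge0\), with
equality only if \(v=v^e\). Hence \(\conv\{v^e:e\in B\}\) is a face of
\(G'\). It is a crown, with the coordinates of \(B\) as witnesses.
\end{proof}

A polytope is \emph{\(2\)-level} if each facet is defined by an inequality
\(\sigma(x)\ge0\), where \(\sigma\) is affine and takes only the values
\(0\) and \(1\) on the vertices. The next lemma is the usual pulling
argument for such polytopes~\cite{oh,sullivant}. We include the proof for
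completeness.

\begin{lemma}\label{lem:pull}
Let \(z^1,\ldots,z^k\) be vertices of a \(2\)-level polytope \(R\), and let
\(g\) be any vertex of the smallest face containing them. Then
\(z^1+\cdots+z^k-g\) is a sum of \(k-1\) vertices of \(R\).
\end{lemma}

\begin{proof}
We may assume that \(\dim R\ge1\). Identify \(R\) with \(\{1\}\times R\),
call the new coordinate the height, and let \(C=\cone(R)\). The facet
functions \(\sigma\) extend to linear forms, and the inequalities
\(\sigma\ge0\) define \(C\) within its linear span.

Let \(w\in C\setminus\{0\}\) have integer height and integer values
\(\sigma(w)\). Let \(v\) be a vertex of \(R\) in the smallest face of \(C\)
containing \(w\). If \(\sigma(w)=0\), then \(\sigma(v)=0\), and otherwise
\(\sigma(v)\le1\le\sigma(w)\). So \(w-v\) belongs to \(C\), has integer
values, and has height smaller by one. Start with \(w=\sum_iz^i\) and
\(v=g\), and repeat. After \(k\) steps the height is zero, and the only such
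point of \(C\) is the origin.
\end{proof}

Together, the two lemmas show that a cheapest family of vertices in a
\(2\)-level polytope need not be larger than a crown.

\begin{proposition}\label{prop:twolevel}
Assume that \(Q\) is \(2\)-level, and let \(\delta\) be an affine function
that is nonnegative on \(Q\). Let \(J\subseteq E\setminus I(Q)\) be
nonempty. Among the families of vertices avoiding \(J\), let
\(z^1,\ldots,z^k\) minimize \(\sum_i\delta(z^i)\) and, subject to this,
minimize \(k\). Then \(k\le\kappa(Q)\).
\end{proposition}

\begin{proof}
Assume that \(k\ge2\). Let \(w=\sum_iz^i\), and let \(G\) be the smallest
face containing the \(z^i\). Since the family avoids \(J\), we have
\(w_e\le k-1\) for all \(e\in J\). Put
\[
T=\{e\in J:w_e=k-1\}.
\]

Suppose that a vertex \(g\) of \(G\) satisfies \(T\subseteq\supp(g)\). By
Lemma~\ref{lem:pull}, \(w-g=y^1+\cdots+y^{k-1}\) for some vertices \(y^i\).
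For every \(e\in J\) we have \(w_e-g_e\le k-2\), so the \(y^i\) avoid \(J\).
Moreover,
\(\sum_i\delta(y^i)=\sum_i\delta(z^i)-\delta(g)\le\sum_i\delta(z^i)\).
This contradicts the choice of the family.

Hence \(T\) is contained in the support of no vertex of \(G\). Let
\(B\subseteq T\) be inclusion-minimal with this property. The point
\(x=w/k\) lies in \(G\) and satisfies \(1-x_e=1/k\) for all \(e\in B\).
Inequality~\eqref{eq:cover} therefore gives \(|B|\ge k\), and
Lemma~\ref{lem:crown} gives a crown of order at least \(k\).
\end{proof}

When there are no costs, the \(2\)-level hypothesis can be removed.

\begin{theorem}[Crown min--max theorem]\label{th:main}
Let \(Q\) be any \(0/1\) polytope and let \(q\ge1\). The following are
equivalent.
\begin{enumerate}
\item[(i)] \(\kappa(Q)\le q\).
\item[(ii)] Every face \(F\) has vertices \(z^1,\ldots,z^q\) such that
\(\bigcap_{i=1}^q\supp(z^i)=I(F)\).
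\item[(iii)] For every face \(F\) and every \(T\subseteq E\), if each subset
of \(T\) with at most \(q\) elements lies in the support of a vertex of
\(F\), then so does \(T\).
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (i) fails. Let \(F\) be a crown of order \(q+1\), and let
\(T=\{e_1,\ldots,e_{q+1}\}\) be its set of witnessing coordinates. Then
\(T\cap I(F)=\emptyset\), but any \(q\) vertices of \(F\) share a positive
coordinate in \(T\). So (ii) fails, and the same \(F\) and \(T\) violate
(iii).

Suppose that (iii) fails for \(F\) and \(T\). A minimal subset of \(T\)
contained in the support of no vertex of \(F\) then has more than \(q\)
elements. By Lemma~\ref{lem:crown}, (i) fails.

It remains to show that (i) implies (ii). Let \(F\) be a face and put
\(J=E\setminus I(F)\). We may assume that \(J\ne\emptyset\). Choose an
inclusion-minimal face \(G\) of \(F\) with \(I(G)=I(F)\).

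We claim that \(G\) is \(2\)-level. Let \(G'\) be a facet of \(G\). By
minimality there is \(e\in I(G')\setminus I(G)\). The set
\(\{x\in G:x_e=1\}\) is a proper face of \(G\) containing \(G'\), so it
equals \(G'\). Thus \(G'\) is defined by \(1-x_e\ge0\), which proves the
claim.

Apply Proposition~\ref{prop:twolevel} to \(G\) and \(J\) with \(\delta=0\).
It gives at most \(\kappa(G)\le\kappa(Q)\le q\) vertices of \(G\) that avoid
\(J\). Their supports intersect exactly in \(I(F)\).
\end{proof}

Condition (ii) concerns all faces, whereas (i) concerns only those of
dimension \(q\). For fixed \(q\) and an explicit list of vertices, (ii) can
therefore be tested in polynomial time, with one linear program for each set
of \(q+1\) vertices. Replacing \(x\) by \(\mathbf1-x\) gives the
corresponding theorem for the union of the optimal supports.

\section{Integral truncated cones: dual carriers, stabilization depth, and
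complexity}\label{sec:cones}

We return to a truncation \(P=K\cap[0,1]^E\). The optimal faces of
objectives with \(\alpha>0\) are exactly the faces that do not contain
\(0\). Every crown of order at least two is such a face. So, for integral
\(P\), Theorem~\ref{th:main} says that the worst objective requires exactly
\(\kappa(P)\) optimal solutions to determine \(I\).

To treat near-optimal solutions, define
\[
\theta_\ell(J)=\min\Bigl\{\sum_{i=1}^\ell\delta(z^i):
z^1,\ldots,z^\ell\in P\text{ avoid }J\Bigr\}.
\]
It suffices to consider vertices. Indeed, a point may be replaced by a best
vertex of the smallest face containing it, and this loses no zero. Appending
an optimal vertex shows that \(\theta_{\ell+1}\le\theta_\ell\), and we put
\(\theta_\infty=\min_\ell\theta_\ell\). Since \(0\in P\), we have
\(\theta_\ell(J)\le\alpha\). Hence, for \(1\le\ell\le\infty\),
\[
J\in\mathcal B_\ell\quad\Longleftrightarrow\quad\theta_\ell(J)=\alpha.
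\]

\subsection{Approximate dual carriers}

Let \(K^*\) be the dual cone of \(K\). Linear programming duality gives
\(\alpha=\min\{\mathbf1^\top u:u\ge0,\ u-c\in K^*\}\). Let \(\rho(J)\) be
the maximum of \(u(J)=\sum_{e\in J}u_e\) over the optimal solutions \(u\).
The sets with \(\rho(J)=\alpha\) form the family \(\mathfrak O\) of optimal
dual carriers, and \(\mathfrak O\subseteq\mathcal B_\infty\)
by~\cite[Theorem~3.1]{bm}. We prove a quantitative converse.

\begin{lemma}\label{lem:rho}
If \(P\) is integral, then \(\rho(J)\) is the maximum of \(p(J)\) over all
\(p\in\mathbb R_+^E\) with \(\supp(p)\subseteq J\) such that
\begin{equation}\label{eq:price}
p(Z(z))\le\delta(z)\qquad\text{for every vertex \(z\) of \(P\)}.
\end{equation}
\end{lemma}

\begin{proof}
If \(u\) is dual optimal and \(z\) is a vertex, then
\(\delta(z)=u^\top(\mathbf1-z)+(u-c)^\top z\ge u(Z(z))\). So the restriction
of \(u\) to \(J\) satisfies~\eqref{eq:price}.

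Conversely, \eqref{eq:price} says that \((c-p)^\top z\le\alpha-p(J)\) on
\(P\). By duality there is \(u'\ge0\) with \(u'-(c-p)\in K^*\) and
\(\mathbf1^\top u'\le\alpha-p(J)\). Then \(u=u'+p\) is dual optimal for
\(c\), and \(u(J)\ge p(J)\).
\end{proof}

The next proof selects tight vertices, as in Hochbaum's dual method for set
cover~\cite{hochbaum}. Here the tight vertices form a face, so
Theorem~\ref{th:main} limits the number that is needed.

\begin{theorem}[Approximate stabilization]\label{th:approx}
Let \(P\) be integral and let \(\kappa=\kappa(P)\). For every objective and
every \(J\subseteq E\),
\[
\rho(J)\le\theta_\infty(J)\le\theta_\kappa(J)\le\kappa\,\rho(J).
\]
For every \(\ell<\kappa\), there are an objective and a set \(J\) such that
\(\theta_\ell(J)>0=\theta_\infty(J)\).
\end{theorem}

\begin{proof}
Assume that \(J\ne\emptyset\), since otherwise all terms vanish. Let \(p\)
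attain the maximum in Lemma~\ref{lem:rho}. If vertices \(z^i\) avoid \(J\),
then \(\sum_i\delta(z^i)\ge\sum_ip(Z(z^i))\ge p(J)\). This proves the first
inequality, and the second is immediate.

The affine function \(\delta(x)-p^\top(\mathbf1-x)\) is nonnegative on
\(P\). Let \(G\) be the set of points of \(P\) where it vanishes. For every
\(e\in J\), some vertex with \(z_e=0\) is tight in~\eqref{eq:price}, since
otherwise \(p_e\) could be increased. So \(G\) is a face and
\(I(G)\cap J=\emptyset\). By Theorem~\ref{th:main}, some \(\kappa\) vertices
of \(G\) avoid \(J\). Each of them has deficit
\(p(Z(z))\le p(J)=\rho(J)\), which proves the third inequality.

Finally, let \(1\le\ell<\kappa\). Choose an objective whose optimal face is
a crown of order \(\kappa\), and let \(J=\{e_1,\ldots,e_\kappa\}\). The
vertices of the crown avoid \(J\) and have deficit zero. Any \(\ell\)
vertices avoiding \(J\) include a nonoptimal one.
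\end{proof}

\begin{corollary}\label{cor:carrier}
Let \(P\) be integral and let \(J\in\mathcal B_{\kappa(P)}\). Then some
optimal dual solution \(u\) satisfies \(u(J)\ge\alpha/\kappa(P)\). Moreover,
any finite family of points of \(P\) with total deficit less than
\(\alpha/\kappa(P)\) has a common positive coordinate in \(J\).
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:approx} with \(\theta_\kappa(J)=\alpha\).
\end{proof}

\subsection{Crown number and 2-level truncations}

Simplices are \(2\)-level. So are the integral polytopes obtained by
intersecting the unit cube with an affine space~\cite{sullivant}, such as
binary circulation polytopes and bipartite perfect matching polytopes, and
the stable set polytopes of perfect graphs~\cite{gpt}. The class is closed
under taking pyramids. A simplicial truncation has only one facet missing
the origin, so it is pyramidal. The next theorem therefore extends the
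integral case of~\cite[Theorem~3.4]{bm}.

\begin{theorem}[Universal depth of a 2-level truncation]\label{th:exact}
Let \(P\) be integral.
\begin{enumerate}
\item[(a)] If \(P\) is \(2\)-level, then \(\theta_{\kappa(P)}=\theta_\infty\)
for every objective, and hence \(s(P)\le\kappa(P)\).
\item[(b)] If \(P\) is pyramidal, then \(s(P)\ge\kappa(P)\).
\end{enumerate}
In particular, the pyramid over a \(2\)-level \(0/1\) polytope satisfies
\(s(P)=\kappa(P)\).
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:twolevel} applied to the deficit function.

For (b), let \(C\) be a crown of order \(k\ge2\) and put
\(J=\{e_1,\ldots,e_k\}\). The crown is a face of the base, so some linear
function attains its maximum over the base exactly on \(C\). After adding a
multiple of \(x_0\), we obtain an objective that is positive on \(C\) and
nonpositive at all other vertices of \(P\). The vertices of \(C\) show that
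\(J\notin\mathcal B_k\). Any \(k-1\) vertices avoiding \(J\) include one
outside \(C\), and its deficit is at least \(\alpha\). Thus
\(J\in\mathcal B_{k-1}\), and \(s(P)\ge k\).
\end{proof}

\subsection{Complexity of finding few optimal solutions}

For a given objective, minimizing the number of optimal solutions that
determine \(I\) contains the set cover problem, even when the vertices are
listed explicitly. The bound of Theorem~\ref{th:main} can nevertheless be
reached efficiently. The algorithm proceeds as if the current face were
\(2\)-level, and every failure of this assumption reveals a smaller face.

We use the following consequences of the equivalence of optimization and
separation~\cite[Chapter~6]{gls}. With a linear optimization oracle for a
\(0/1\) polytope, one can in polynomial time optimize over an optimal face,
or over the smallest face containing a given rational point. For such a face
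one can also test membership, find the last point of a segment that lies in
the face, and write a point as a convex combination of at most \(|E|+1\)
vertices.

\begin{theorem}[Polynomial-time construction]\label{th:algorithm}
Let a \(0/1\) polytope \(Q\) be given by a linear optimization oracle, and
let \(c\) be a rational objective with optimal face \(F\). In oracle-polynomial
time one can find at most \(\kappa(Q)\) vertices of \(F\) whose supports
intersect exactly in \(I(F)\).
\end{theorem}

\begin{proof}
Minimize each coordinate over \(F\). This gives \(J=E\setminus I(F)\) and a
list \(z^1,\ldots,z^k\) of vertices of \(F\) avoiding \(J\), with
\(k\le|E|\). We improve the list in rounds.

In a round, define \(w\), \(G\) and \(T\) as in the proof of
Proposition~\ref{prop:twolevel}, and maximize \(x(T)\) over \(G\). Stop if
\(k=1\) or if the maximum is less than \(|T|\). In both cases
\(k\le\kappa(Q)\), because the last paragraph of that proof does not use the
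\(2\)-level hypothesis.

Otherwise we have a vertex \(g^1\) of \(G\) with \(T\subseteq\supp(g^1)\).
Put \(w^0=w\) and \(x^0=w/k\). For \(j=1,\ldots,k-1\), put
\[
w^j=w^{j-1}-g^j,\qquad x^j=\frac{w^j}{k-j},
\]
and, as long as \(x^j\in G\), let \(g^{j+1}\) be a vertex of the smallest
face containing \(x^j\). Each \(x^j\) lies in the affine hull of \(G\). It
also satisfies \(x^j\le\mathbf1\). Indeed, \(w^{j-1}\) is integral with
entries at most \(k-j+1\), and \(g^j_e=1\) wherever this bound is attained.

Suppose that all the \(x^j\) lie in \(G\). Then \(x^{k-1}=w^{k-1}\) is an
integral point of \(G\), so it is the vertex \(g^k\). The vertices
\(g^2,\ldots,g^k\) sum to \(w-g^1\) and therefore avoid \(J\). They form the
new list.

Suppose instead that some \(x^j\notin G\). Let \(x'\) be the last point of
\(G\) on the segment from \(x^0\) to \(x^j\). It lies in a proper face of
\(G\). For \(e\in J\) we have \(x^0_e<1\) and \(x^j_e\le1\), so \(x'_e<1\)
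because \(x'\ne x^j\). Write \(x'\) as a convex combination, with positive
coefficients, of at most \(|E|+1\) vertices. These vertices avoid \(J\) and
lie in a proper face of \(G\). They form the new list.

Each round either lowers \(\dim G\), or lowers \(k\) without raising
\(\dim G\). Since \(k\le|E|+1\) throughout, there are \(O(|E|^2)\) rounds.
Every round starts from \(0/1\) vectors, so encoding lengths stay
polynomial.
\end{proof}

Separating~\eqref{eq:price} is a linear optimization problem over \(P\).
Hence the \(\kappa\) vertices in the proof of Theorem~\ref{th:approx} can
also be found in oracle-polynomial time.

\section{Limits of a description by faces}\label{sec:limits}

We first show that, without integrality, the depth is not a combinatorial
invariant.

\begin{proposition}[Faces do not determine the depth]\label{prop:cube}
Let \(m\ge2\) and \(E=\{0,1,\ldots,m\}\). There are two rational pyramidal
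truncations in \(\mathbb R^E\), of depths \(1\) and \(|E|-1\), whose face
lattices are isomorphic by a map preserving the zero set of every vertex.
\end{proposition}

\begin{proof}
For rational \(\varepsilon\ge0\), let \(P_\varepsilon\) be the truncation of
\[
K_\varepsilon=\Bigl\{x:0\le x_e\le x_0-\varepsilon\sum_{i=1}^mx_i
\text{ for all }e\in[m]\Bigr\}.
\]
Adding \(\varepsilon\sum_{i=1}^mx_i\) to the coordinate \(x_0\) is a linear
isomorphism from \(K_0\) onto \(K_\varepsilon\) that preserves zero sets.
So all the \(P_\varepsilon\) have the same faces and zero sets. Their nonzero
vertices are the points \((1,\chi_A/(1+\varepsilon|A|))\), for
\(A\subseteq[m]\).

The polytope \(P_0\) is the pyramid over a cube. Adjacent vertices of a cube
have nested zero sets, so \(\kappa(P_0)=1\). Theorem~\ref{th:exact} gives
\(s(P_0)=1\).

Now let \(\varepsilon>0\) and \(h(t)=t/(1+\varepsilon t)\). For any
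\(\alpha>0\), the objective \(\sum_{i=1}^mx_i+(\alpha-h(m))x_0\) has optimum
\(\alpha\). A nonzero vertex with \(j\) zeros has deficit
\(f(j)=h(m)-h(m-j)\). The function \(f\) is increasing and strictly convex,
and \(f(0)=0\). Hence
\[
\eta=\min_{2\le j\le m}\bigl(f(j)-jf(1)\bigr)>0.
\]
Take \(\alpha=mf(1)+\eta\). The \(m\) vertices with a single zero avoid
\([m]\) and have total deficit \(mf(1)<\alpha\). If \(m-1\) nonzero vertices
avoid \([m]\), then one of them has at least two zeros, so their total
deficit is at least \(\alpha\). Thus
\([m]\in\mathcal B_{m-1}\setminus\mathcal B_m\). Since the depth never
exceeds \(|E|-1\)~\cite[Theorem~2.7]{bm}, we get \(s(P_\varepsilon)=m\).
\end{proof}

\begin{remark}
Simplex faces also fail to control the number of optimal solutions in the
nonintegral case. Take a convex \(n\)-gon with \(n\ge4\). For each vertex,
choose an affine function with values in \([0,1]\) that vanishes only there,
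and use these functions as coordinates. The polygon has no triangular face,
yet \(n\) of its points are needed to avoid all coordinates.
\end{remark}

The remaining examples are integral. Let \(\mathcal S\) be a family of
subsets of a set \(J\), with \(\emptyset\in\mathcal S\). Let
\(P(\mathcal S)\) be the pyramid over
\(\conv\{\mathbf1-\chi_S:S\in\mathcal S\}\). For any \(\alpha>0\), the
objective \(x(J)+(\alpha-|J|)x_0\) has optimum \(\alpha\) and gives the
vertex associated with \(S\) the deficit \(|S|\). So \(\theta_\ell(J)\) is
the smaller of \(\alpha\) and the least total size of \(\ell\) members
covering \(J\).

We use a classical set cover instance; see~\cite[Chapter~13]{vazirani} for
its binary version. Let \(m\ge2\), let \(r\) be a prime, and let \(V\) be the
point set of the projective space of dimension \(m-1\) over \(\mathbb F_r\).
Let \(\mathcal H\) be the family of complements of hyperplanes. Each member
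has \(a=r^{m-1}\) points. Each point lies in a fraction
\[
\lambda=a/|V|>1-1/r\ge1/2
\]
of the members. The union of a subfamily depends only on the span of the
corresponding linear forms. Hence every subfamily contains at most \(m\)
members with the same union, and \(m\) members are needed to cover \(V\).

\begin{proposition}[Sharpness of the dual bound]\label{prop:sharp}
For all \(m\ge2\) and \(0<\varepsilon<1\), there are an integral truncation
with \(\kappa(P)\le m\), an objective, and a set \(J\in\mathcal B_\infty\)
such that \(\rho(J)\le\alpha/(m-\varepsilon)\).
\end{proposition}

\begin{proof}
Take \(J=V\), \(P=P(\mathcal H\cup\{\emptyset\})\) and \(\alpha=ma\). The
two properties of unions just stated give \(\kappa(P)\le m\) and
\(V\in\mathcal B_\infty\). Averaging~\eqref{eq:price} over \(\mathcal H\)
gives \(\lambda\,p(V)\le a\). Hence \(\rho(V)\le\alpha/(m\lambda)\), and it
remains to take \(r\) large.
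\end{proof}

The next example shows that the \(2\)-level hypothesis in
Theorem~\ref{th:exact}(a) is needed. It also shows that no level depending
only on \(\kappa\) approximates \(\theta_\infty\) within a factor smaller
than \(\kappa-1\).

\begin{proposition}[Small crowns and large depth]\label{prop:gap}
For all \(m\ge2\), \(\ell\ge1\) and \(\varepsilon>0\), there is an integral
pyramidal truncation with \(\kappa(P)\le m+1\) and \(s(P)>\ell\) such that,
for some objective and some set \(J\), we have \(\theta_\infty(J)>0\) and
\(\theta_\ell(J)\ge(m-\varepsilon)\,\theta_\infty(J)\).
\end{proposition}

\begin{proof}
Let \(J\) be the union of \(n>\ell\) disjoint copies \(V_1,\ldots,V_n\) of
\(V\). For \(A\subseteq V\), write \(A_i\) for its copy in \(V_i\). Call a
subset of \(J\) \emph{partial} if it meets every \(V_i\) in a copy of a
member of \(\mathcal H\cup\{\emptyset\}\). Let \(\mathcal S\) consist of all
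partial sets and of the \(n\) sets \(V_i\), and put \(P=P(\mathcal S)\). We
identify the vertices of the base with their zero sets.

We first bound \(\kappa(P)\). Let \(F\) be a face of the base. The partial
sets are the vertices of a product of \(n\) polytopes. Those lying in \(F\),
if there are any, form a face of this product, and hence a product of
subfamilies of \(\mathcal H\cup\{\emptyset\}\). Choosing \(m\) members in
each factor, we obtain \(m\) partial sets in \(F\) whose union contains
every partial set in \(F\).

Suppose that \(F\) contains \(V_i\) and \(V_j\), with \(i\ne j\). We have
\[
\frac12\bigl(\chi_{V_i}+\chi_{V_j}\bigr)
=\frac1{2\lambda|\mathcal H|}\sum_{A\in\mathcal H}\chi_{A_i\cup A_j}
+\Bigl(1-\frac1{2\lambda}\Bigr)\chi_\emptyset,
\]
and the right-hand side is a convex combination with positive coefficients.
Since \(F\) is a face, it contains all the partial sets \(A_i\cup A_j\), and
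these cover \(V_i\cup V_j\). In every case, therefore, the union of the
members of \(F\) is covered by \(m\) partial sets of \(F\) and at most one
set \(V_i\) of \(F\). So no crown has order greater than \(m+1\).

We now compare covers. The sets \(V_i\) cover \(J\) with total size
\(n|V|\), which is least possible. In a cover by \(\ell\) members, at least
\(n-\ell\) copies are covered by partial sets alone. Each such copy
contributes at least \(ma=m\lambda|V|>|V|\) to the total size. So the total
is at least \((\ell+(n-\ell)m\lambda)|V|>n|V|\).

For \(\alpha=n|V|+1\), this gives
\(J\in\mathcal B_\ell\setminus\mathcal B_\infty\), and hence \(s(P)>\ell\).
For large \(\alpha\), it gives
\(\theta_\ell(J)/\theta_\infty(J)\ge(1-\ell/n)m\lambda\). This is at least
\(m-\varepsilon\) when \(n\) and \(r\) are large.
\end{proof}

\section{Combinatorial applications}\label{sec:applications}

To apply the preceding theorems it is enough to exclude one type of simplex
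face. We do this in three settings, and then use the theorem in the opposite
direction to find simplex faces.

\subsection{Bounded subdeterminants}

The number of optimal solutions needed can be bounded in terms of the
constraint data alone, independently of the dimension.

\begin{corollary}\label{cor:delta}
Let \(Q=\{x:Ax\le b\}\) be a \(0/1\) polytope. Assume that \([A\ b]\) is
integral and that all its subdeterminants are at most \(\Delta\) in absolute
value. Then \(\kappa(Q)\le\Delta+1\). Hence, for every objective, the common
optimal support is the intersection of the supports of \(\Delta+1\) optimal
solutions. The bound is attained for every \(\Delta\ge1\).
\end{corollary}

\begin{proof}
Let \(C\) be a crown of order \(k\ge2\), and put \(B=\{e_1,\ldots,e_k\}\).
Let \(M\) be a maximal linearly independent set of rows of \([A\ b]\) that
are tight on \(C\). The row space of \(M\) consists of all vectors
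\((y,y_0)\) such that \(y^\top x=y_0\) on \(C\). It contains
\((\chi_B,k-1)\).

If \((y,y_0)\) is in this space and \(\supp(y)\subseteq B\), then
\(y(B)-y_e=y_0\) for all \(e\in B\). So \((y,y_0)\) is a multiple of
\((\chi_B,k-1)\), and the latter vector has minimal support in the row
space. By Cramer's rule, its entries are proportional to maximal
subdeterminants of \(M\), up to sign. Thus \(k-1\) is a ratio of two nonzero
subdeterminants, and \(k-1\le\Delta\).

For sharpness, put \(k=\Delta+1\). The polytope
\(\{x\in\mathbb R^k:x\le\mathbf1,\ \mathbf1^\top x=k-1\}\) is itself a crown
of order \(k\). Every subdeterminant of this system is \(0\), \(\pm1\), or
\(\pm(k-1-j)\) for some \(0\le j\le k\).
\end{proof}

In this last example \(A\) is totally unimodular, so the right-hand side
cannot be left out of the hypothesis.

\subsection{Box-integer pyramids}

A cone \(K\) is upper-box-integer if \(K\cap[0,b]\) is integral for every
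integral \(b\ge0\). The level-two collapse of~\cite[Theorem~4.2]{bm}
combines this hypothesis with the integer decomposition property. For
pyramids, the first hypothesis alone gives the following.

\begin{corollary}
Let \(K\) be upper-box-integer and let \(P\) be pyramidal. Then \(I\) is the
intersection of the supports of two optimal solutions, and
\(\rho(J)\ge\alpha/2\) for every \(J\in\mathcal B_2\).
\end{corollary}

\begin{proof}
It suffices to exclude a crown with vertices \(v^1,v^2,v^3\). These vertices
would generate a face of \(K\). Its only point with
\(x_{e_1}=x_{e_2}=x_{e_3}=1\) is \(x=\frac12(v^1+v^2+v^3)\). Let \(b\) equal
\(1\) on \(e_1,e_2,e_3\) and \(2\) elsewhere. Then \(x\) is a vertex of
\(K\cap[0,b]\) with \(x_0=3/2\), a contradiction.
\end{proof}

\subsection{Maximum-weight closures}

For a digraph with arc set \(A\), let
\(K=\{x\ge0:x_v\le x_u\text{ for all }(u,v)\in A\}\). The vertices of \(P\)
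are the incidence vectors of the closures. It is shown
in~\cite[Section~5.5]{bm} that this hierarchy collapses at level two. The
crown number shows that level one is enough.

\begin{corollary}
For the closure cone, \(\mathcal B_1=\mathcal B_\infty=\mathfrak O\).
\end{corollary}

\begin{proof}
If \(S\) and \(S'\) are incomparable closures, the identity
\(\chi_S+\chi_{S'}=\chi_{S\cap S'}+\chi_{S\cup S'}\) shows that they do not
span an edge. So \(\kappa(P)=1\), and Theorem~\ref{th:approx} gives
\(\rho=\theta_\infty=\theta_1\).
\end{proof}

\subsection{Almost neighborly 2-level polytopes}

A polytope is \emph{\(k\)-almost neighborly} if every set of at most \(k\)
vertices lies on a common facet. Nill and Padrol~\cite{np} proved a structure
theorem for such polytopes when \(k\) exceeds about two thirds of the
dimension. For \(2\)-level polytopes we obtain a conclusion with no
restriction on the dimension.

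\begin{corollary}
Every \(k\)-almost neighborly \(2\)-level polytope has a face that is a
\(k\)-dimensional simplex.
\end{corollary}

\begin{proof}
Use the functions \(1-\sigma\), one for each facet, as coordinates. This
realizes the polytope as a \(0/1\) polytope \(Q\) with \(I(Q)=\emptyset\).
Vertices lie on a common facet exactly when their supports intersect. So
condition (ii) of Theorem~\ref{th:main} fails for \(q=k\), and there is a
crown of order \(k+1\).
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

In a \(0/1\) polytope, the worst-case number of optimal solutions needed to
determine the common support is attained on a simplex face. The resulting
invariant \(\kappa\) is the level of approximate stabilization of every
integral truncation, and it is the exact depth of a pyramid over a
\(2\)-level \(0/1\) polytope. For nonintegral truncations, the faces and zero
sets do not determine the depth.

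Three questions are left open. The polytopes of Proposition~\ref{prop:gap}
separate \(s(P)\) from \(\kappa(P)\), but we do not know whether the two
agree for all integral pyramids with the integer decomposition property. We
also do not know whether upper-box-integrality alone bounds \(s(P)\) by an
absolute constant. Finally, one may ask whether every \(k\)-almost neighborly
polytope, \(2\)-level or not, has a \(k\)-dimensional simplex face. A
positive answer would bound, for all linear programs over polytopes, the
number of optimal vertices needed to obtain the union of the optimal
supports.

\end{document}
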